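# Optimal Question Selection with a SAT Oracle: Bounded Error and Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer should identify the user's program with as few questions as possible. Known efficient selectors come with guarantees that lose a factor logarithmic in the number of programs, and greedy selectors really do lose it, even when two questions suffice. We remove this loss for bounded error and any fixed number of rounds.

Let the prior and the semantics be given by a circuit of size $n$. Our randomized algorithm *CertSy* uses a SAT oracle and runs in time $(nk/\delta)^{O(k^2)}$. In expectation over the prior, it asks no more questions than the best $k$-round selector with error $\epsilon$, and its own error is at most $\epsilon+\delta$. Correctness means semantic equivalence with the target. When an error-free $k$-round selector exists, a simpler algorithm, *PlanSy*, matches it to within $\delta$ in time $(nk/\delta)^{O(k)}$. Under complexity assumptions, the exponent must grow at least linearly with $k$, and no comparable guarantee holds for error-free selection with unrestricted rounds.

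**Keywords:** Program Synthesis, Question Selection, Approximate Counting

## 1 Introduction

A few examples rarely determine a program, so a synthesizer has to consult its user. Ji, Liang, Xiong, Zhang and Hu [16] formalized the resulting *question selection* problem: given a prior on programs, minimize the expected number of questions. They also posed a version that permits a bounded error rate. Their algorithms, *SampleSy* and *EpsSy*, use a sampler and a solver to imitate the greedy rule *minimax branch*. This rule asks the question whose worst answer leaves the least probability mass.

Greedy choices can be very expensive. Take the uniform prior on this grammar:

$$S := \mathrm{box}(K,E_1,\dots,E_{150}),\qquad K := 0\mid 1,\qquad E_i := 0\mid1\mid2\mid3 .$$

A box accepts three kinds of input. On `key` it returns $K$. On `peek`$(i)$ it returns $E_i$. On `open`$(b)$ it returns all its entries if $b=K$, and $\bot$ otherwise. The questions `open`$(0)$ and `open`$(1)$ identify every box. However, a new `peek` always leaves a quarter of the candidates, while the other questions may leave half. So *minimax branch* reads every entry and asks 151 questions.

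The gap is of order $\log m$, where $m$ is the number of programs. Known approximation guarantees lose at least this much when the optimum is small [13, 19, 23]. A huge domain with a small optimum is also the case that matters in synthesis. The string benchmarks of [16] contain up to $5.3\times10^{91}$ programs, yet need fewer than four questions on average.

Can a polynomial-time algorithm with a solver ask the *optimal* number of questions in this regime? There are two obstacles.

The first is lookahead. Planning $k$ questions alternates $k$ maximizations over questions with $k$ sums over answers. Both domains are exponentially large, so even a plan of depth two may be too large to write down. A SAT solver handles only one block of existential choices.

The second is equivalence. A guess is correct if it agrees with the target on *every* input. An existential solver can exhibit a counterexample to a guess, but it has no reason to do so while it is maximizing the probability of success.

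We overcome the first obstacle with hashing techniques from interactive proofs [2, 12]. The second needs the main new construction, a *certifier*. It rewards the solver for exhibiting counterexamples, and the total reward available is the same for every selector. After this constant is subtracted, the solver is credited only for correct guesses, and almost every correct guess can earn credit.

The contributions are as follows.

- *CertSy*, which for every fixed $k$ attains the optimal expected cost of $k$-round selectors in polynomial time with a SAT oracle. It allows an inverse-polynomial increase in error (Theorem 4.4). A round may contain polynomially many questions (Corollary 4.6).
- The same guarantee against selectors of unrestricted depth, in polynomial time whenever the optimal cost and the extra error are constants (Corollary 4.5).
- *PlanSy*, which has exponent $O(k)$ when an error-free $k$-round selector exists (Theorem 3.1).
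- Conditional lower bounds that explain the restrictions (Theorem 6.1).

These are complexity results. The polynomials are large, and we have not implemented the algorithms. All proofs are in the appendices.

## 2 Question Selection Problem on Succinct Program Domains

### 2.1 Question Selection Problem

**Definition 2.1 (Instance).** An instance of size $n\ge2$ is a Boolean circuit with at most $n$ wires, counting inputs and outputs. It computes an answer function $D:\mathbb X\times\mathbb Q\to\mathbb A$ and a cost function $c:\mathbb Q\to\{1,\dots,n\}$. Each of $\mathbb X,\mathbb Q,\mathbb A$ is the set of all bit strings of some length. The target $x$ is uniform in $\mathbb X$, and $m=|\mathbb X|$.

We call the elements of $\mathbb X$ programs. Two programs are *equivalent*, written $x\equiv x'$, if they give the same answer to every question. The equivalence class of $x$ is $[x]$. Unless costs are mentioned, every question costs 1.

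Uniformity is only a convention. One can take $x$ to be the random bits of a sampler, and let $D$ generate the program and then run it. This covers every efficiently samplable prior on programs with polynomially bounded inputs and running times. In particular it covers probabilistic grammars with a size limit, after rounding the rule probabilities.

A *history* $h$ is a sequence of question-answer pairs. We write $\mathbb X_h$ for the programs consistent with $h$, and $c(h)$ for the total cost of its questions.

**Definition 2.2 (Selector).** A *tree* has a question at each internal node, a branch for each answer in $\mathbb A$, and an output program at each leaf. A *selector* $\sigma$ is a distribution on trees. Its *depth* is the largest number of questions it can ask. Its expected total cost is $\mathrm{cost}(\sigma)$. The probability that its output is not equivalent to $x$ is $\mathrm{err}(\sigma)$. Both are averaged over the target and the selector's coins.

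**Definition 2.3 (Optimal Cost).** $\mathrm{OPT}_{k,\epsilon}$ is the least cost of a selector with depth at most $k$ and error at most $\epsilon$, or $\infty$ if there is none. $\mathrm{OPT}_\epsilon$ is the same minimum with no limit on depth.

The problems $\mathcal{OQS}$ and $\mathcal{OUS}$ of [16] correspond to $\mathrm{OPT}_0$ and $\mathrm{OPT}_\epsilon$. We allow randomization, which can only lower these benchmarks. That paper also forbids questions with a forced answer and outputs inconsistent with the history. SAT calls can enforce both rules without increasing cost or error.

A *SAT algorithm* is a randomized algorithm with a SAT oracle. Writing a query counts toward its running time. Throughout, $k\ge1$ and $0<\delta<1$.

### 2.2 Payoffs and Max-Circuits

For a tree $\sigma$, let $T_\sigma$ be the history at the leaf reached by $x$. It is a function of $[x]$. Entropy $H$ is measured in nats, so $H(T_\sigma)\le\ln m\le n$.

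**Definition 2.4 (Payoff).** A payoff assigns a number $f(h,p)\ge0$ to each history $h$ and output $p$. The value $\mathrm{val}_f(\sigma)$ of a tree is the sum of $f$ over its leaves.

**Definition 2.5 (Max-Circuit).** A max-circuit for a function $g$ is a circuit $C$ with nonnegative integer outputs such that $g(u)=\max_w C(u,w)$. We call $w$ a *witness*.

Binary search with a SAT oracle finds $g(u)$ and a maximizing witness in polynomial time. A nondecreasing function of max-circuits with disjoint witnesses is again a max-circuit. So is the maximum of a max-circuit over some of its arguments.

Section 5 describes *HashPlanner*. Given a max-circuit for a payoff and a precision $\eta$, it lets us follow a nearly optimal tree of depth at most $k$, one question at a time.

## 3 Algorithm I: *PlanSy*

### 3.1 Overview

Suppose some tree of depth $k$ never errs. Its history determines $[x]$, so it has the largest entropy that any history can have. A tree with nearly the same entropy must nearly determine $[x]$. We can therefore maximize entropy without testing equivalence at all.

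Let $\psi(t)=t(1+\ln(m/t))$ and $\psi(0)=0$. For every tree,

$$\sum_{\text{leaves }h}\psi(|\mathbb X_h|)=m\,(1+H(T_\sigma)). \tag{1}$$

*PlanSy* uses the payoff

$$f(h)=\Gamma\,\psi(|\mathbb X_h|)+(kn-c(h))\,|\mathbb X_h|,\qquad \Gamma=\lceil 8kn/\delta\rceil. \tag{2}$$

**Algorithm 1** *PlanSy*

1. Set $U=\Gamma(n+1)+kn$ and $\eta=\delta/(32kU)$.
2. Approximate (2) by a max-circuit (Lemma 5.3) and run *HashPlanner*, both with precision $\eta$.
3. Put the planner's questions to the user until the planner stops, at a history $h$.
4. Return a sample from $\mathbb X_h$ that is within total variation distance $\delta/4$ of uniform.

### 3.2 Properties of *PlanSy*

**Theorem 3.1.** *PlanSy is a SAT algorithm with running time $(nk/\delta)^{O(k)}$ that asks at most $k$ questions. If $\mathrm{OPT}_{k,0}<\infty$, its error is at most $\delta$ and its cost is at most $\mathrm{OPT}_{k,0}+\delta$.*

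## 4 Algorithm II: *CertSy*

### 4.1 Overview

A good bounded-error selector may abandon some targets. Entropy then becomes the wrong objective.

**Example 4.1.** With probability $15/16$, the target is one of two equally likely programs, which only $q_0$ separates. Otherwise it contains 300 random bits. The questions $q_1,q_2,q_3$ reveal disjoint blocks of 100 of these bits, and $q_0$ reveals none. For $k=1$, asking $q_0$ gives error at most $1/16$. Maximizing entropy selects one of the other questions and gives error above $1/2$.

The payoff we want is $|\{x\in\mathbb X_h:x\equiv p\}|$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the indicator of $x\equiv p$ has no polynomial-size max-circuit in general. Two observations provide a way around this.

First, we may add any function $S(x)$ to the indicator. The leaves partition $\mathbb X$, so this adds $\sum_xS(x)$ to the value of every tree. It is harmless provided $S$ is polynomially bounded, since the planner can then resolve the remaining differences.

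Second, we need to recognize equivalence only for targets that a tree of depth $k$ gets right. For each class of such targets, one representative $p$ is enough.

### 4.2 Certifier

The certifier has a parameter $0<\gamma<1$. It simulates an auxiliary selector $\tau$ that asks many questions per round. None of these questions is shown to the user. There are four steps.

**Step 1: plan in batches.** Choose $j$ uniformly from $\{1,\dots,J\}$, where $J=\lceil n/\gamma\rceil$. A *batch* is a tuple of $j$ questions, answered together. Run *HashPlanner* on batches with precision $\eta=\gamma/(10k(n+1))$. The payoff is $\psi(|\mathbb X_h|)$ after $k$ batches, approximated by Lemma 5.3, and zero before that. This yields max-circuits for the planner's estimate $W(h,B)$ of the value of asking batch $B$ at history $h$.

The batch size is random because entropy cannot keep growing with $j$. For a typical $j$, one extra question per round reveals almost nothing new.

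**Step 2: make the choices unique.** Let $\rho(v)$ be the number of integers $r\ge0$ with $(1+\eta)^r\le v$. Let $d$ be the bit length of a batch, and let $\Omega=\lceil kd/\gamma\rceil$. For each round $i$, give the $d$ bit positions independent uniform weights in $\{1,\dots,\Omega\}$. Let $\omega_i(B)$ be the total weight of the 1-bits of $B$, and put

$$\mathrm{score}_i(h,B)=(d\Omega+1)\,\rho(W(h,B))+\omega_i(B).$$

This function has a max-circuit, and its values are at most $\mathrm{poly}(nk/\gamma)$. In round $i$, the tree $\tau$ asks the lexicographically first batch of maximum score.

**Step 3: choose slots for representatives.** For each $r\in\{1,\dots,n+1\}$, draw $\lceil8/\gamma^2\rceil$ independent random affine maps $\mathbb X\to\{0,1\}^r$ over $\mathbb F_2$. The zero set of each map is a *slot*.

**Step 4: build the max-circuit $M(x,p)$.** A witness contains:

- batches $B_1,\dots,B_k$;
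- witnesses $w_1,\dots,w_k$ for the score circuits;
- a program $p_Z$ and a question $q_Z$ for each slot $Z$.

The circuit answers the batches according to $x$, obtaining histories $h_0,\dots,h_k$. Let $e_i$ be the output of the $i$th score circuit on $(h_{i-1},B_i)$ with witness $w_i$. Slot $Z$ earns

$$\begin{cases}0&\text{if }p_Z\notin Z\cap\mathbb X_{h_k},\\ 1&\text{if }p_Z\in Z\cap\mathbb X_{h_k}\text{ and }D(p_Z,q_Z)=D(x,q_Z),\\ 2&\text{if }p_Z\in Z\cap\mathbb X_{h_k}\text{ and }D(p_Z,q_Z)\ne D(x,q_Z).\end{cases}$$

Let $e_{k+1}$ be the total earned. Fix an integer $G=\mathrm{poly}(nk/\gamma)$ larger than every possible $e_i$. The circuit outputs

$$2\sum_{i=1}^{k+1}e_i\,G^{k+1-i}\;+\;\mathbf 1[\text{some slot with }p_Z=p\text{ earns exactly }1]. \tag{3}$$

Let $S(x)$ be the maximum of the first term over all witnesses. It does not depend on $p$. Both $S$ and $M$ are less than $R=2G^{k+1}$.

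Call a class *certified* if there is one program $p$ with $M(x,p)=S(x)+1$ for every $x$ in the class.

**Theorem 4.2.** *The construction takes time $(nk/\gamma)^{O(k)}$, and $R=(nk/\gamma)^{O(k)}$. Moreover:*

1. *For all $x,p$, we have $M(x,p)-S(x)\in\{0,1\}$. If the difference is 1, then $x\equiv p$.*
2. *Fix any tree $\sigma$ of depth at most $k$. Over the choice of $x$ and the coins of the construction,*
$$\Pr[\sigma\text{ is correct on }x\text{ and }[x]\text{ is not certified}]\le5\gamma.$$

### 4.3 Question Selection

Let $\Lambda=\lceil(kn+1)/\gamma\rceil$ and $\lambda\in\{0,1/\Lambda,\dots,1\}$. The selector $A_\lambda$ builds a fresh certifier and forms the payoff

$$f_\lambda(h,p)=\sum_{x\in\mathbb X_h}\big((1-\lambda)M(x,p)+\lambda(kn-c(h))\big). \tag{4}$$

It approximates $\Lambda f_\lambda$ by Lemma 5.1 and then follows *HashPlanner*. Both steps use precision $\gamma/(8k(R+kn))$.

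**Lemma 4.3.** *Let $\mathcal L_\lambda=\lambda\,\mathrm{cost}+(1-\lambda)\,\mathrm{err}$. The selector $A_\lambda$ runs in time $(nk/\gamma)^{O(k^2)}$. For every selector $\sigma$ of depth at most $k$,*
$$\mathcal L_\lambda(A_\lambda)\le\mathcal L_\lambda(\sigma)+7\gamma.$$

*CertSy* chooses a mixture of these selectors before the interaction begins.

**Algorithm 2** The preprocessing of *CertSy*, on input $k,\epsilon,\delta$

1. Set $\gamma=\delta/20$.
2. Estimate the cost and error of every $A_\lambda$ to within $\gamma$, by running it on simulated targets.
3. Among mixtures with estimated error at most $\epsilon+9\gamma$, find one of least estimated cost $\hat c$. If there is none, report *infeasible*.
4. Set $\beta=\min\{1,10\gamma/(\hat c+\gamma)\}$ and $\bar c=\max\{0,\hat c-9\gamma\}$.
5. Return $\bar c$ and the following selector. It runs the mixture, but just before the first question it stops with probability $\beta$ and outputs an arbitrary program.

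### 4.4 Properties of *CertSy*

**Theorem 4.4 (Main Theorem).** *The preprocessing of CertSy and the selector it returns are SAT algorithms with running time $(nk/\delta)^{O(k^2)}$. With probability at least $1-2^{-n-k}$ over the preprocessing, both of the following hold.*

1. *It reports infeasible only if $\mathrm{OPT}_{k,\epsilon}=\infty$.*
2. *Any selector it returns has depth at most $k$ and satisfies*
$$\mathrm{err}\le\epsilon+\delta,\qquad \mathrm{cost}\le\bar c\le\mathrm{OPT}_{k,\epsilon}.$$

The depth need not be supplied in advance.

**Corollary 4.5.** *Given an instance, $\epsilon$ and $\delta$, a SAT algorithm does the following with probability at least $1-2^{-n}$. It produces a selector with error at most $\epsilon+\delta$ and cost at most $\mathrm{OPT}_\epsilon$. The algorithm and the selector both take time $(nk_*/\delta)^{O(k_*^2)}$, where $k_*=\max\{1,\lceil2\,\mathrm{OPT}_\epsilon/\delta\rceil\}$.*

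The exponent depends only on the number of rounds. This matters for programs with Boolean outputs, which usually need many questions.

**Corollary 4.6.** *Theorem 4.4 also holds for selectors with $k$ rounds of at most $b$ questions each, where the cost is the total number of questions. The running time is $(nbk/\delta)^{O(k^2)}$.*

## 5 Planner

A session resembles an interactive proof in which the target is the verifier's private randomness. *HashPlanner* is a constructive form of two classical facts about such proofs: private coins can be made public [12], and constantly many rounds can be collapsed [2]. We derive it directly, because the certifier needs the resulting circuits.

### 5.1 Eliminating One Sum

**Lemma 5.1.** *Let $g(u,z)$ have a max-circuit of size $s$, where $u$, $z$ and the values of $g$ have at most $L$ bits. Let $0<\eta\le1/2$. In randomized time $\mathrm{poly}(s,L,1/\eta)$ one can build a max-circuit of size $s\cdot\mathrm{poly}(L/\eta)$ for a function $\tilde g$ such that, with probability at least $1-\eta$,*
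$$e^{-\eta}\sum_zg(u,z)\le\tilde g(u)\le e^{\eta}\sum_zg(u,z)\quad\text{for all }u.$$

We always cap $\tilde g$ at a known upper bound for the sum. This preserves the guarantee.

### 5.2 Planning with Max-Circuits

Let $\tilde f$ be a payoff given by a max-circuit. An *action* at a history $h$ either stops with an output $p$ or, if $|h|<k$, asks a question $q$. Working from length $k$ down to length 0, *HashPlanner* builds max-circuits for

$$W(h,\text{stop }p)=\tilde f(h,p),\qquad W(h,q)\approx\sum_{a}V(h,q,a),\qquad V(h)=\max_{\text{actions }\alpha}W(h,\alpha).$$

Each sum is approximated by Lemma 5.1 with fresh coins. A tree is *$\eta$-faithful* if it always takes an action with $W(h,\alpha)\ge e^{-\eta}V(h)$. To follow the planner is to take a maximizing action, found with the SAT oracle.

### 5.3 Properties of *HashPlanner*

**Theorem 5.2.** *Suppose $\tilde f$ has a max-circuit of size $s$, and questions, answers, outputs and payoffs have at most $L$ bits. Then the planner's circuits have size $s\,(kL/\eta)^{O(k)}$ and values below $2^{(k+1)L}$.*

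*Suppose also that $\tilde f$ is everywhere within a factor $e^{\pm2\eta}$ of a fixed positive multiple of a payoff $f$. Then, with probability at least $1-k\eta$, every $\eta$-faithful tree $\pi$ satisfies*
$$\mathrm{val}_f(\pi)\ge(1-8k\eta)\max_{\mathrm{depth}(\sigma)\le k}\mathrm{val}_f(\sigma).$$

**Lemma 5.3.** *Let $f(h)=\Gamma\psi(|\mathbb X_h|)+b(h)|\mathbb X_h|$, where $\Gamma\ge1$ is an integer and $b(h)\ge0$ is an integer computed by a given circuit. In time polynomial in the input size, the history length and $1/\eta$, one can build a max-circuit that, with probability at least $1-\eta$, is everywhere within $e^{\pm2\eta}$ of a fixed positive multiple of $f$.*

## 6 Limits of Solver-Based Question Selection

The SAT oracle is needed already for $k=1$. Let the target be either a given satisfiable formula or the constant 0, with equal probability. A one-question selector with error at most $1/4$ must ask for the value on a satisfying assignment with probability at least $1/2$.

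The next theorem addresses the other restrictions. Let COUNT be the problem of deciding whether a 3-CNF formula on $v$ variables has a stated number of models.

**Theorem 6.1.** *Fix $0<\alpha<1$, and let all questions cost 1.*

1. *Suppose that, for every $k$, a SAT algorithm achieves error at most $1/3$ and cost at most $k(\log_2m)^{1-\alpha}$ whenever $\mathrm{OPT}_{k,0}<\infty$. Suppose its time per response is $O_k(n^{e(k)})$ with $e(k)=o(k)$. Then, for every $\xi>0$, COUNT has a SAT algorithm with running time $O(2^{\xi v})$.*
2. *Suppose a SAT algorithm, given $\delta$, achieves error at most $\delta$ and cost at most $2(\log_2m)^{1-\alpha}$ whenever $\mathrm{OPT}_0\le2$. Suppose its time per response is $\mathrm{poly}(n/\delta)$. Then the polynomial hierarchy collapses.*

The assumption that COUNT has no algorithm as in part 1 is unproved. It strengthens an assumption considered in [11]. Under it, the exponent of *PlanSy* is optimal up to a constant factor. Part 2 applies in particular to error-free algorithms. Thus, if the hierarchy does not collapse, a small expected optimum makes the bounded-error problem tractable (Corollary 4.5) but does not do so for the error-free problem.

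## 7 Related Work

**Question selection in interactive synthesis.** Ji et al. [16] introduced the problems studied here and the use of a solver to attack them. They show that *SampleSy* approximates each greedy step. They also bound the error of *EpsSy*, but do not compare its number of questions with the optimum. Barnaby et al. [3] study multiple-choice questions. Chan and Cotterell [8] analyze greedy information gain with language-model priors, and their bounds depend on the information guaranteed per answer. Theorem 4.4 compares directly with the best selector.

**Optimal decision trees.** For explicitly listed hypotheses, polynomial-time algorithms achieve ratio $O(\log m)$ [13, 23]. Greedy achieves $O(\log m/\log\mathrm{OPT})$ under a uniform prior on distinct hypotheses [19]. An optimal tree of constant depth can be found by exhaustive search, but this takes exponential time on our instances.

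**Exact learning with oracles.** Bshouty et al. [6], Hellerstein et al. [14], and Köbler and Lindner [17] obtain polynomial-time learners from oracles in the polynomial hierarchy. These are the closest general results in a comparable computational model. They preserve the number of queries up to a polynomial factor. They allow any number of rounds and identify the target exactly. We restrict the rounds and allow a small error, and in return lose nothing in the expected number of queries.

**Hashing and interactive proofs.** Lemma 5.1 combines approximate counting [22], the set lower bound protocol [12], round reduction [2], and the order-statistic estimator of [4]. Xue et al. [27] and Fremont et al. [10] use NP oracles to approximate a single maximum of a sum. We claim no novelty for these hashing techniques.

**Certifying negative answers.** Feigenbaum and Fortnow [9], and later Bogdanov and Trevisan [5], obtain truthful answers to NP queries by making a prover supply the expected number of witnesses. The certifier builds on this idea and on Krentel's lexicographic encoding of adaptive queries [18]. It also uses isolation [21, 26] and an entropy increment argument in the style of [24]. Agrawal and Thierauf [1] derive randomized normal forms for formulas from a learner with an NP oracle. That learner makes polynomially many adaptive oracle calls, which would give an exponentially large $R$ here. Theorem 4.2 shows that $k+1$ stages suffice for almost all targets that a given tree of depth $k$ identifies.

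## 8 Conclusion

For a fixed number of rounds and a small extra error, a SAT oracle suffices to select questions optimally, even when programs are identified only up to equivalence. Two questions remain open. One is whether the exponent $O(k^2)$ of *CertSy* can be reduced to $O(k)$. The other is whether a version with small hash constraints is useful on real benchmarks.

## Appendices

We use three published results.

- **Sampling [15].** A SAT algorithm can sample the satisfying assignments of a satisfiable circuit to within total variation distance $\zeta$ of uniform, in time polynomial in its size and $1/\zeta$.
- **Isolation [21].** Give $d$ elements independent uniform weights in $\{1,\dots,\Omega\}$. Any fixed nonempty family of subsets has a unique member of maximum weight with probability at least $1-d/\Omega$.
- **Toda's theorem [25].** $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$.

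We also use the following inequalities for a probability vector $(p_i)$. The second follows from $1-p\le\ln(1/p)$.

$$1-\max_ip_i\;\le\;\sum_ip_i(1-p_i)\;\le\;\sum_ip_i\ln(1/p_i). \tag{5}$$

### A Proofs for Section 5

**Proof of Lemma 5.1.** Let $C$ be the max-circuit for $g$. Fix $u$ and put

$$Y=\{(z,t):1\le t\le g(u,z)\}\subseteq\{0,1\}^{2L}.$$

The required sum is $y=|Y|$. A pair $(z,t)$ belongs to $Y$ exactly when some witness $w$ has $C(u,z,w)\ge t$.

Let $N=2^{2L}$, $a=\eta/2$ and $b=\lceil64/\eta^2\rceil$. Draw a random affine map of $\{0,1\}^{2L}$ to itself, and read it as a pairwise independent hash into $\{1,\dots,N\}$.

The new witness is a list of at most $b$ distinct pairs, each with a membership witness. An invalid list receives 0. A valid list shorter than $b$ receives its length. A valid list of length $b$ receives $\lfloor bN/\theta\rfloor\ge b$, where $\theta$ is its largest hash value.

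If $y<b$, the maximum is exactly $y$. Otherwise it is $\lfloor bN/\theta_*\rfloor$, where $\theta_*$ is the $b$th smallest hash value on $Y$, counted with multiplicity.

For real $0\le\theta\le N$, let $\nu(\theta)$ count the members of $Y$ with hash at most $\theta$. Its mean lies in $[y\theta/N-1,\;y\theta/N]$, and its variance is at most its mean. There are two ways for the estimate to fail.

- If $bN/\theta_*>(1+a)y$, then $\nu(\theta_1)\ge b$ for $\theta_1=bN/((1+a)y)$.
- If $bN/\theta_*<y/(1+a)$, then $\theta_2=(1+a)bN/y$ is below $N$ and $\nu(\theta_2)\le b-1$.

By Chebyshev's inequality, each event has probability at most $(1+a)/(a^2b)\le1/8$. Rounding down loses a factor of at most $1+1/b\le1+a$. Since $(1+a)^2\le e^\eta$, the estimate is within $e^{\pm\eta}$ of $y$ with probability at least $3/4$.

Take the median of $O(L+\log(1/\eta))$ independent copies with disjoint witnesses. The median is nondecreasing in each argument, so this is a max-circuit. It fails at a fixed $u$ with probability at most $\eta2^{-L}$, and a union bound covers all $u$. It consists of $\mathrm{poly}(L/\eta)$ copies of $C$ and $\mathrm{poly}(L/\eta)$ further gates. ∎

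**Proof of Theorem 5.2.** Write $r=k-|h|$. With the caps, $V(h)<2^{(r+1)L}$. Each level applies Lemma 5.1 with length parameter $O(kL)$, so it multiplies the size by $\mathrm{poly}(kL/\eta)$. All $k$ applications succeed with probability at least $1-k\eta$. Assume they do.

We prove two claims about $\tilde f$-values by induction on $r$.

- Every subtree rooted at $h$ has value at most $e^{r\eta}V(h)$.
- Every $\eta$-faithful subtree rooted at $h$ has value at least $e^{-(2r+1)\eta}V(h)$.

Both are immediate if the subtree stops at $h$, which includes the case $r=0$. Suppose it asks $q$. Its value is at most

$$e^{(r-1)\eta}\sum_aV(h,q,a)\le e^{r\eta}W(h,q)\le e^{r\eta}V(h).$$

If it is faithful, its value is at least

$$e^{-(2r-1)\eta}\sum_aV(h,q,a)\ge e^{-2r\eta}W(h,q)\ge e^{-(2r+1)\eta}V(h).$$

Hence $\pi$ is within a factor $e^{-(3k+1)\eta}$ of optimal for $\tilde f$. Passing to $f$ loses a further $e^{-4\eta}$. Finally, $e^{-(3k+5)\eta}\ge1-8k\eta$. ∎

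**Proof of Lemma 5.3.** Apply Lemma 5.1 to the indicator of $x\in\mathbb X_h$, and cap the result at $m$.

On $[0,m]$, the function $F_h(t)=\Gamma\psi(t)+b(h)t$ is nondecreasing, and $F_h(t)/t$ is nonincreasing for $t>0$. So changing $t$ by a factor $e^{\pm\eta}$ changes $F_h(t)$ by at most that factor.

At positive integers $t\le m$ we have $F_h(t)\ge1$. A polynomial-size circuit can therefore compute an integer within $e^{\pm\eta}$ of $\lceil4/\eta\rceil F_h(t)$, and output 0 at $t=0$. Apply it to the output of the counting circuit. Since $F_h$ is nondecreasing, the maximum over witnesses is within $e^{\pm2\eta}$ of $\lceil4/\eta\rceil f(h)$. ∎

### B Proof for Section 3

**Proof of Theorem 3.1.** The running time follows from Lemma 5.3, Theorem 5.2 and the sampling result. By (1), every tree of depth at most $k$ satisfies

$$\mathrm{val}_f(\sigma)/m=\Gamma(1+H(T_\sigma))+kn-\mathrm{cost}(\sigma)\le U.$$

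An error-free selector is a mixture of error-free trees. So some error-free tree $\sigma_*$ of depth at most $k$ has cost $\mathrm{OPT}_{k,0}$. It satisfies $H(T_{\sigma_*})=H([x])$.

The hashing fails with probability at most $(k+1)\eta\le\delta/(16kn)$. Otherwise the tree $\pi$ followed by *PlanSy* has value at least $\mathrm{val}_f(\sigma_*)-8k\eta Um$, and $8k\eta U=\delta/4$. Since $T_\pi$ is a function of $[x]$, this gives

$$\Gamma\,H([x]\mid T_\pi)+\mathrm{cost}(\pi)\le\mathrm{OPT}_{k,0}+\delta/4\le2kn.$$

Thus $\mathrm{cost}(\pi)\le\mathrm{OPT}_{k,0}+\delta/4$ and $H([x]\mid T_\pi)\le\delta/4$.

By (5), an exactly uniform sample from the final $\mathbb X_h$ is wrong with probability at most $\delta/4$. Approximate sampling adds at most $\delta/4$. The failure event adds at most $\delta/16$ to each of cost and error. ∎

### C Proofs for Section 4

**Proof of Theorem 4.2.** Batches and their answers have $\mathrm{poly}(n/\gamma)$ bits. By Theorem 5.2, the circuits for $W$ have size $(nk/\gamma)^{O(k)}$, and their values have $\mathrm{poly}(nk/\gamma)$ bits. So $\rho$ can be computed by comparison with $\mathrm{poly}(nk/\gamma)$ thresholds. This gives the bounds on $G$, $R$ and the time.

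*Part 1.* The first term of (3) is even and the second is 0 or 1. Hence $M(x,p)\in\{S(x),S(x)+1\}$.

Suppose a witness attains $S(x)+1$. It maximizes the first term, and some slot with $p_Z=p$ earns exactly 1. If $p\not\equiv x$, replace $q_Z$ by a question that separates them. This raises $e_{k+1}$ and leaves $e_1,\dots,e_k$ unchanged, contradicting maximality.

*Part 2.* Say that $x$ has a *tie* if, in some round of its path through $\tau$, two batches have maximum score. The path, and hence the presence of a tie, depends only on $[x]$.

**Claim.** Suppose $x$ has no tie and reaches the leaf $h$ of $\tau$. If some slot has $Z\cap\mathbb X_h=\{p\}$ with $p\equiv x$, then $[x]$ is certified.

To prove this, take any $x'\equiv x$ and any witness that attains $S(x')$ in the first term. The witness maximizes $(e_1,\dots,e_{k+1})$ lexicographically. There are no ties, so by induction $B_i$ is the batch that $\tau$ asks in round $i$. Hence $h_k=h$.

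Given $h_k$, the slots are maximized separately. Slot $Z$ can earn at most 1, and does so only with $p_Z=p$. The second term of (3) is therefore 1, and $M(x',p)=S(x')+1$. This proves the claim.

Call $[x]$ *heavy* if $|[x]|\ge\gamma|\mathbb X_h|$ at its leaf $h$ of $\tau$, and *light* otherwise. By the claim, it suffices to bound the probabilities of three events.

*(i) The target has a tie.* Fix $x$ and the outcome of Step 1. The history before round $i$ depends only on the weights of earlier rounds. The batches that maximize $\rho(W(h,B))$ at this history therefore form a family independent of $\omega_i$. A batch has maximum score exactly when it has maximum weight in this family. By isolation, a tie occurs in some round with probability at most $kd/\Omega\le\gamma$.

*(ii) The class is heavy, but no slot isolates one of its members.* Fix $\tau$ and a heavy class with leaf $h$. Choose $r\in\{1,\dots,n+1\}$ with $2|\mathbb X_h|\le2^r<4|\mathbb X_h|$. For a slot with this $r$ and any $p\in\mathbb X_h$, pairwise independence gives

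$$\Pr[Z\cap\mathbb X_h=\{p\}]\ge2^{-r}(1-|\mathbb X_h|2^{-r})\ge\frac1{8|\mathbb X_h|}.$$

These events are disjoint for different $p$. So the slot isolates a member of the class with probability at least $\gamma/8$. All $\lceil8/\gamma^2\rceil$ such slots fail with probability at most $e^{-1/\gamma}\le\gamma$.

*(iii) The class is light and $\sigma$ is correct.* Let $\Phi_j$ be the maximum entropy of the history of a tree with $k$ batches of size $j$.

The tree $\tau$ is $\eta$-faithful. Indeed, a batch of maximum score maximizes $\rho(W)$, so it maximizes $W$ to within a factor $1+\eta$. Stopping early has value zero.

By (1) and Theorem 5.2, $\Phi_j-H(T_\tau)\le8k\eta(n+1)$ unless the hashing fails. Failure has probability at most $2k\eta$ and loses at most $n$. Therefore

$$\mathbb E[\Phi_j-H(T_\tau)]\le10k\eta(n+1)=\gamma.$$

Now run $\sigma$ alongside $\tau$, adding its current question to each batch. Once $\sigma$ has stopped, add an arbitrary question instead. The result is a tree with batches of size $j+1$, whose history determines both $T_\sigma$ and $T_\tau$. Thus $H(T_\sigma,T_\tau)\le\Phi_{j+1}$.

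Telescoping over the uniform choice of $j$ gives $\mathbb E[\Phi_{j+1}-\Phi_j]\le n/J\le\gamma$. Combining these bounds,

$$\mathbb E\,H(T_\sigma\mid T_\tau)\le2\gamma. \tag{6}$$

For each leaf $h$ of $\tau$, let $\ell(h)$ be the most likely leaf of $\sigma$ given $T_\tau=h$. By (5) and (6), $T_\sigma\ne\ell(T_\tau)$ with probability at most $2\gamma$.

The leaf $\ell(h)$ has a single output. So the targets in $\mathbb X_h$ that reach $\ell(h)$, and on which $\sigma$ is correct, lie in one class. If that class is light, it has fewer than $\gamma|\mathbb X_h|$ members. Summed over $h$, these targets have probability at most $\gamma$. Event (iii) therefore has probability at most $3\gamma$.

The three bounds add up to $5\gamma$. ∎

**Proof of Lemma 4.3.** After multiplication by $\Lambda$, the summand in (4), set to zero outside $\mathbb X_h$, has a max-circuit. This uses the fact that the coefficient of $M$ is nonnegative. The size of this circuit and the inverse of the precision $\eta=\gamma/(8k(R+kn))$ are both $(nk/\gamma)^{O(k)}$. Theorem 5.2 then gives the running time.

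For a tree $\sigma$ with output $\sigma(x)$, put $\mathrm{err}'(\sigma)=\Pr_x[M(x,\sigma(x))=S(x)]$. By Theorem 4.2(1), $\mathrm{err}\le\mathrm{err}'$, and

$$\mathrm{val}_{f_\lambda}(\sigma)/m=\kappa-\lambda\,\mathrm{cost}(\sigma)-(1-\lambda)\,\mathrm{err}'(\sigma).$$

Here $\kappa=(1-\lambda)(1+\mathbb E_xS(x))+\lambda kn\le R+kn$, and $\kappa$ does not depend on $\sigma$.

Before building the certifier, fix a tree $\sigma_*$ that minimizes $\mathcal L_\lambda$ among trees of depth at most $k$. By linearity, it is also optimal among selectors of that depth. Obtain $\sigma'$ from $\sigma_*$ by replacing each output whose class is certified with a program that certifies that class. The cost is unchanged. By Theorem 4.2(2),

$$\mathbb E\,\mathrm{err}'(\sigma')\le\mathrm{err}(\sigma_*)+5\gamma.$$

If the hashing for (4) and its planner succeeds, the tree $\pi$ followed by $A_\lambda$ has value at least $\mathrm{val}_{f_\lambda}(\sigma')-\gamma m$. Hence

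$$\mathcal L_\lambda(\pi)\le\lambda\,\mathrm{cost}(\sigma')+(1-\lambda)\,\mathrm{err}'(\sigma')+\gamma.$$

This hashing fails with probability at most $(k+1)\eta\le\gamma/(kn)$, and $\mathcal L_\lambda\le kn$ always. Taking expectations gives the bound $7\gamma$. ∎

**Proof of Theorem 4.4.** One SAT call decides whether a simulated output is correct. By Hoeffding's inequality, $\mathrm{poly}(nk/\delta)$ simulations make all estimates accurate to within $\gamma$, with probability at least $1-2^{-n-k}$. Assume they are. Line 3 is a linear program, so the running time follows from Lemma 4.3.

Suppose $\mathrm{OPT}_{k,\epsilon}$ is finite, and is attained by a selector with cost $c_*$ and error $e_*\le\epsilon$. We claim that some mixture of the $A_\lambda$ has cost at most $c_*+8\gamma$ and error at most $e_*+8\gamma$.

If not, the convex hull of their cost-error pairs is strictly separated from that quadrant. The separating line has a nonnegative normal. So some $\mu\in[0,1]$ satisfies

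$$\mu(\mathrm{cost}(A_\lambda)-c_*)+(1-\mu)(\mathrm{err}(A_\lambda)-e_*)>8\gamma\quad\text{for all }\lambda.$$

Choose $\lambda$ within $1/\Lambda$ of $\mu$. Replacing $\mu$ by $\lambda$ changes the left side by at most $(kn+1)/\Lambda\le\gamma$. This contradicts Lemma 4.3 and proves the claim.

It follows that Line 3 is feasible and $\hat c\le c_*+9\gamma$. Hence $\bar c\le\mathrm{OPT}_{k,\epsilon}$.

Now consider any mixture chosen in Line 3. Its true error is at most $\epsilon+10\gamma$, and its true cost is at most $\hat c+\gamma$. After Line 5, the cost is at most $(1-\beta)(\hat c+\gamma)=\bar c$.

Every question costs at least 1, so the mixture asks a question with probability at most $\hat c+\gamma$. Line 5 therefore adds at most $\beta(\hat c+\gamma)\le10\gamma$ to the error. The total error is at most $\epsilon+20\gamma=\epsilon+\delta$. ∎

**Proof of Corollary 4.5.** For $k=1,2,\dots$, run *CertSy* with parameters $(k,\epsilon+\delta/2,\delta/2)$. Stop when it returns a selector with $\bar c\le k\delta/2$. The failure probabilities sum to at most $2^{-n}$.

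If $k\ge2\,\mathrm{OPT}_\epsilon/\delta$, cut an optimal selector off after $k$ questions. By Markov's inequality, this adds at most $\delta/2$ to its error. So

$$\bar c\le\mathrm{OPT}_{k,\epsilon+\delta/2}\le\mathrm{OPT}_\epsilon\le k\delta/2,$$

and the search stops by $k_*$. If it stops at some $k<2\,\mathrm{OPT}_\epsilon/\delta$, then $\bar c\le k\delta/2<\mathrm{OPT}_\epsilon$. ∎

**Proof of Corollary 4.6.** Treat a nonempty list of at most $b$ questions as one question whose cost is its length. This gives an instance of size $\mathrm{poly}(n,b)$ with the same equivalence relation. Apply Theorem 4.4. ∎

### D Proof for Section 6

We turn the sum-check protocol [20] into an instance. A selector could try to rewind the verifier, so we derive the challenges from a hidden hash function and argue round by round, as in [7].

**Construction.** Let $F$ be a 3-CNF formula with $v$ variables, at most $8v^3$ clauses, and a claimed count $0\le z\le2^v$. Pad the variables, adjusting $z$, so that $k$ divides $v$. Put $I=\{0,\dots,2^{v/k}-1\}$ and $d=24v^3|I|$. Choose a prime field $\mathbb F$ with $2^d<|\mathbb F|<2^{d+1}$.

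Encode each block of $v/k$ variables by an element of $I$. By interpolation, each bit of a block is a polynomial of degree less than $|I|$ in that element. Multiplying the arithmetized clauses gives a polynomial $P(y_1,\dots,y_k)$. Its degree in each variable is at most $d$, and its sum over $I^k$ is the number of models of $F$.

A program consists of a $d$-bit *secret* and the key of a $Kk$-wise independent hash function. The hash maps each sequence $(g_1,\dots,g_i)$ of $i\le k$ univariate polynomials of degree at most $d$ to an element $r_i\in\{0,\dots,2^d-1\}$.

The usual construction from polynomials over a binary field gives $\log_2m\le Kd^{C}$ for an absolute constant $C$, with room for the flag bits added in Part 2. Set $K=\lceil(48kd^C)^{1/\alpha}\rceil$. Then

$$K\ge48k(\log_2m)^{1-\alpha},$$

and both $K$ and the instance size are $d^{O(1/\alpha)}$.

There are three kinds of question. Malformed questions receive $\bot$.

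- A sequence $(g_1,\dots,g_i)$ with $i<k$ receives $r_i$.
- A guess of the secret receives yes or no.
- A sequence $(g_1,\dots,g_k)$ receives the whole program if the following checks pass, and $\bot$ otherwise:

$$\sum_{y\in I}g_1(y)=z,\qquad\sum_{y\in I}g_{i+1}(y)=g_i(r_i)\ \ (i<k),\qquad g_k(r_k)=P(r_1,\dots,r_k).$$

Programs with different secrets are inequivalent. Let $g_i^*(y)$ be the sum of $P(r_1,\dots,r_{i-1},y,\cdot)$ over $I^{k-i}$.

**If the count is right,** asking the prefixes of $(g_1^*,\dots,g_k^*)$ in order reveals the program in $k$ questions.

**If the count is wrong,** we claim that any selector stops within $K$ questions and outputs the right secret with probability at most $(Kkd+K+1)2^{-d}=o(1)$.

Call a prefix $(g_1,\dots,g_i)$ *lucky* if $g_i\ne g_i^*$ but $g_i(r_i)=g_i^*(r_i)$. Every accepted sequence has a lucky prefix. To see this, note that the first check forces $g_1\ne g_1^*$. If no prefix is lucky, the middle checks force $g_i\ne g_i^*$ for each $i$ in turn, and then the last check fails.

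Consider a modified interaction in which all full sequences receive $\bot$ and all guesses receive no. During its first $K$ questions, expose the hash values of all prefixes of each sequence asked, shortest first. At most $Kk$ values are exposed, so each new value is uniform given the earlier ones. Each new prefix is thus lucky with probability at most $d2^{-d}$.

The modified interaction is independent of the secret. Its guesses and output include the secret with probability at most $(K+1)2^{-d}$. If no prefix is lucky and no guess is right, the real interaction coincides with the modified one for these $K$ questions. This proves the claim.

To decide COUNT, simulate the assumed algorithm on a random target. Cut it off at $K$ questions or at its time bound, and accept if its output has the right secret.

**Part 1.** If the count is right, the algorithm has cost at most $K/48$. The test therefore accepts with probability at least $1-1/3-1/48>1/2$. If the count is wrong, it accepts with probability $o(1)$.

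For fixed $k$, the test takes time $2^{O((e(k)+1)v/k)}\,\mathrm{poly}(v)$, where the constant in the exponent depends only on $\alpha$. Taking $k$ large proves Part 1.

**Part 2.** Take $k=v$, so that the instance has polynomial size. Add $\lceil\log_2k\rceil$ flag bits, and call a program *active* if they are all zero. This has probability $\theta\in(1/(2k),1/k]$. Active programs behave as before. Inactive programs answer every question with the same new symbol.

If the count is right, $\mathrm{OPT}_0\le1+\theta k\le2$. Run the assumed algorithm with $\delta=\theta/3$ on a random active target. Its conditional error is at most $1/3$, and its conditional cost is at most $4k(\log_2m)^{1-\alpha}\le K/12$. So the test accepts with probability at least $7/12$. If the count is wrong, it again accepts with probability $o(1)$.

Thus COUNT lies in $\mathrm{BPP}^{\mathrm{NP}}$. A nondeterministic machine can guess and then verify the answers of a $\#\mathrm P$ oracle, so $\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}^{\mathrm{COUNT}}$. This class lies in a fixed level of the polynomial hierarchy, and Toda's theorem gives the collapse. ∎
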